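# Hierarchical Bayesian Persuasion with Private Preferences: How Many Vice Presidents?

Claude

*Autonomous unpublished manuscript*

A president faces a binary decision and relies on one sender, who privately knows which of finitely many preferences she has. He may place a chain of vice presidents, with preferences of his choice, between the sender and himself. We prove lower bounds on how many he needs. Under an atomless prior, a long enough chain is worth as much as the power to commit to a menu, and two vice presidents fall short of this by at most a share $1/e$ of the value of full information. No fixed number improves this guarantee: any constant improvement requires a number proportional to the number of sender types. With $d\ge3$ states, $k$ vice presidents can be worth order $k^{\lfloor (d-1)/2\rfloor}$ times as much as one, and this exponent is optimal. Moreover, $d$ vice presidents lose at most $1/e$, while a constant improvement can require exponentially many in $d$.

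## 1 Introduction

A president must decide whether to approve a project. The evidence comes from a subordinate with interests of her own. The president cannot promise to ignore a convincing report, but he can require that reports pass through vice presidents whom he selects. A vice president who suppresses certain reports gives the subordinate a reason to produce better ones. How many such appointments are useful? Does the answer change if the president is unsure what the subordinate wants?

Mahzoon (2022) answers the first question for binary decisions and commonly known preferences. With two states, the president gains nothing from more than one vice president (Corollaries 4 and 6). With a uniform state and linear utilities, he gains nothing from more than two (Corollary 9). That paper leaves the effect of private information open.

We determine how far the conclusion that a few appointments suffice extends to a sender with private preferences. Throughout, the action is binary and there is one sender. She has finitely many types, each of which favors approval in some states. Vice presidents may have arbitrary state-dependent utilities. Let $V_k$ be the president's value with $k$ vice presidents, and let $W$ be his value when he can commit to a menu of outcomes that includes the status quo. Both are measured as shares of the value of full information.

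Our main result concerns atomless priors. Against $N$ types, $N$ vice presidents have value $W$, and two always satisfy
$$W\le V_2\bigl(1+\ln(1/V_2)\bigr).$$
For every $k\ge2$, we construct senders with $O(k)$ types for which this inequality is nearly tight *even with $V_k$ in place of $V_2$*. The worst-case loss $W-V_k$ is therefore exactly $1/e$ for every $k\ge2$, and guaranteeing any smaller constant loss takes $\Theta(N)$ vice presidents.

The reason is that each vice president monitors a single number, her own expected payoff. A type who reproduces these $k$ numbers can pass for another type. The president may tailor the $k$ utility functions to the types in arbitrarily fine detail. Nevertheless, if the types object to approval on independent events, he cannot prevent most of these imitations.

We then turn to $d$ states. With two states, one vice president still suffices. With three, the president's value can grow linearly in the number of appointments over an arbitrarily long range, and with five it can grow quadratically. In general the largest growth exponent is $\lfloor(d-1)/2\rfloor$. Finally, $d$ vice presidents lose at most $1/e$, but guaranteeing a smaller constant loss requires $2^{\Omega(d)}$ of them.

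**Related Literature.** The model builds on Kamenica and Gentzkow (2011). The closest papers are Mahzoon (2022) and Arieli, Babichenko and Sandomirskiy (2022), who derive the recursion that we use as our solution concept. Both assume commonly known preferences. Our Proposition 1 extends the reasoning behind Mahzoon's Proposition 4 to arbitrary state spaces. The choice of a biased intermediary is studied under cheap talk by Ivanov (2010). Bergemann, Gan and Li (2023) consider a receiver who does not know a persuader's preferences, but their receiver can commit.

Our examples use ideas from monopoly pricing. The constant $1/e$ and the equal-revenue distribution appear in Bergemann and Schlag (2008). Briest et al. (2015) and Hart and Nisan (2019) place types at geometrically separated scales to show that simple menus can perform arbitrarily badly; see also Lahr, Niemeyer and Pycia (2026) on the need for large menus. Hart and Nisan observe that $k$ menu entries are worth at most $k$ times one entry. A vice president acts as a constraint on the menu, and constraints can have increasing returns. We obtain the optimal exponent by combining separated scales with a construction in the spirit of the deformed products of Amenta and Ziegler (1999).

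Dughmi, Han and Nisan (2014) show that improving on a logarithmic approximation of revenue can require exponentially many bits. Proposition 5 adapts their counting approach to hierarchies. Counting does not give Proposition 3, because on a continuum a single vice president already has infinitely many parameters.

Sections 2 and 3 describe the game and solve it for given vice presidents. Section 4 treats atomless priors, Section 5 treats finitely many states, and Section 6 concludes. The appendices contain the remaining proofs.

## 2 Model

The state $\omega\in\Omega$ has common prior $P$. A receiver (he) chooses between the status quo $a=0$ and approval $a=1$. Everyone's utility from the status quo is normalized to zero. An *outcome* is a measurable function $x:\Omega\to[0,1]$ giving the probability of approval in each state. If $P(A)>0$, we write $\bar x_A$ for the average of $x$ on $A$.

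The receiver's utility from approval is a bounded function $r$, and his payoff is $R(x)=\int rx\,dP$. We assume
$$R(\mathbf 1)<0,\qquad \int r^+\,dP=1 .$$
Thus he keeps the status quo when uninformed, and full information is worth one to him.

The sender (she) has a private type $n\in\{1,\dots,N\}$, drawn with probability $p_n$ independently of the state. Her payoff is $U_n(x)=\int u_nx\,dP$, with $u_n$ bounded. Types that are positive multiples of each other are identified.

**Assumption 1**: For every type $n$, $P(u_n>0)>0$.

The receiver first publicly appoints a *cabinet*, which is an ordered list of vice presidents $1,\dots,k$. Vice president $i$ has payoff $G_i(x)=\int g_ix\,dP$, where $g_i$ is any integrable function he chooses. The sender then commits to an experiment about the state. Each vice president in turn observes the earlier commitments and commits to a garbling of her predecessor's signal. Finally, the receiver observes all commitments and the last signal, and acts. The sender's type enters no other player's payoff, so beliefs about it play no role.

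## 3 Equilibrium

**Assumption 2**: A vice president who cannot strictly gain by garbling passes on what she receives. An indifferent receiver follows the recommendation. An indifferent sender chooses the outcome that is best for the receiver.

The last rule can only help the receiver, so our limits on what he can achieve do not come from adverse choices by an indifferent sender.

View an outcome $x$ as a binary recommendation. Its garblings are the outcomes $\alpha x+\beta(\mathbf 1-x)$ with $\alpha,\beta\in[0,1]$. Since $R(\mathbf 1)<0$, the receiver obeys $x$ exactly when $R(x)\ge0$. Following Mahzoon (2022, Section 4) and Arieli et al. (2022, Section 4.1), define
$$\Gamma_{k+1}=\{x:R(x)\ge0\},$$
$$\Gamma_i=\{x\in\Gamma_{i+1}:G_i(x)\ge G_i(y)\text{ for every garbling }y\in\Gamma_{i+1}\text{ of }x\}.$$
This is backward induction. Whatever experiment she receives, vice president $i$ can bring about exactly those of its garblings that lie in $\Gamma_{i+1}$. Her best choice lies in $\Gamma_i$, because garbling is transitive. In equilibrium, each sender type chooses her best outcome in $\Gamma=\Gamma_1$.

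Let $V_k$ be the supremum of the receiver's expected equilibrium payoff over cabinets of size $k$. It is nondecreasing in $k$, since a vice president with zero utility changes nothing. Let
$$W=\sup\Bigl\{\sum_np_nR(x_n):\ U_n(x_n)\ge0\text{ and }U_n(x_n)\ge U_n(x_{n'})\text{ for all }n,n'\Bigr\}.$$
All types choose from the same set $\Gamma$, which contains $0$. Hence $0\le V_k\le W\le1$.

Write $G_{k+1}=R$ and $c_i=G_i(\mathbf 1)$. Call $i$ *cautious* if $c_i<0$. The receiver is cautious.

**Proposition 1. (Outcomes That Pass)** An outcome $x$ lies in $\Gamma$ if and only if, for every $h\in\{1,\dots,k+1\}$,

a. $G_h(x)\ge0$, and

b. either $G_h(x)\ge c_h$, or $G_j(x)=0$ for some cautious $j>h$.

*No vice president may prefer silence. One who would like extra approvals must be held back by a cautious superior with nothing left to lose.*

**Proof**: We show by downward induction that $\Gamma_i$ is described by (a) and (b) for $h\ge i$. This is clear for $i=k+1$. Let $x\in\Gamma_{i+1}$. A garbling $y=\alpha x+\beta(\mathbf 1-x)$ satisfies
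$$G_h(y)=\alpha G_h(x)+\beta\bigl(c_h-G_h(x)\bigr).$$

Suppose (a) and (b) hold for $i$, and let $y\in\Gamma_{i+1}$. If $G_i(x)\ge c_i$, then $G_i(y)\le G_i(x)$. Otherwise some cautious $j>i$ has $G_j(x)=0$. Then $0\le G_j(y)=\beta c_j$ forces $\beta=0$, and again $G_i(y)\le G_i(x)$. So $x\in\Gamma_i$.

If (a) fails for $i$, she prefers $0\in\Gamma_{i+1}$. Suppose (b) fails for $i$. Then every cautious $j>i$ has $G_j(x)>0$, so by induction $G_h(x)\ge c_h$ for all $h>i$. Take $\alpha=1$, and let $\beta>0$ be the first value at which some cautious $j>i$ has $G_j(y)=0$. It exists because the receiver is cautious. For all $h>i$ we still have $G_h(y)\ge c_h$. We also have $G_h(y)\ge0$, by the choice of $\beta$ if $h$ is cautious and by $c_h\ge0$ otherwise. Thus $y\in\Gamma_{i+1}$, and $G_i(y)>G_i(x)$. ∎

The following consequences are immediate.

**Corollary 1**:

a. Membership in $\Gamma$ depends only on the numbers $G_1(x),\dots,G_k(x),R(x)$.

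b. If all vice presidents are cautious, then $x\in\Gamma$ exactly when these numbers are nonnegative.

c. If $x\in\Gamma$, $\lambda\ge1$ and $\lambda x\le\mathbf 1$, then $\lambda x\in\Gamma$.

The conditions in Proposition 1 are closed. Each $\Gamma_i$ is therefore weak\* compact, and the best choices above exist.

## 4 Games with a Continuum of States

In this section $P$ is atomless. Let $\varphi(v)=v(1+\ln(1/v))$ for $v\in(0,1]$, and $\varphi(0)=0$. The maximum of $\varphi(v)-v$ is $1/e$, attained at $v=1/e$.

### 4.1 What Can Vice Presidents Guarantee?

Let $D$ be the dimension of the span of $R,U_1,\dots,U_N$.

**Proposition 2. (Guarantees)** Let $P$ be atomless and let Assumptions 1 and 2 hold. Then

a. $W\le\varphi(V_2)$, and in particular $W-V_2\le1/e$;

b. $V_k=W$ whenever $k\ge\min\{N,D+2\}$.

*Two vice presidents can enforce a minimum standard for reports. One vice president per type replaces commitment altogether.*

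**Proof**: (a) Let $\theta_n=\max\{R(x):U_n(x)\ge0\}\in[0,1]$, and fix $t\in(0,1)$. If $\theta_n>t$, mixing a maximizer with a little of $\mathbf 1_{\{u_n>0\}}$ gives $x_n$ with $U_n(x_n)>0$ and $R(x_n)>t$. Choose a small set $A$ of positive probability and a small $\delta>0$ such that, after setting each such $x_n$ to one on $A$, we have $U_n(x_n)>0$ and $R(x_n)\ge t+\delta$. Appoint
$$G_1(x)=R(x)-t\bar x_A-\delta\int x\,dP,\qquad G_2(x)=\bar x_A .$$
These $x_n$ lie in $\Gamma$, so a type with $\theta_n>t$ chooses some $x\ne0$. Then $G_1(x)\ge0$ gives $R(x)>0$. Proposition 1(b) for $h=2$ now gives $\bar x_A=1$, and hence $R(x)\ge t$. Therefore $t\Pr(\theta_n>t)\le V_2$, and
$$W\le\mathbb E\theta_n\le\int_0^1\min\{1,V_2/t\}\,dt=\varphi(V_2).\tag{1}$$

(b) Take $(x_n)$ feasible in the definition of $W$. We modify it in three steps, each with an arbitrarily small effect on payoffs.

First, mix each $x_n$ with $\mathbf 1_{\{u_n>0\}}$, using a common weight. This preserves the incentive constraints and makes $U_n(x_n)>0$. Second, mix each $x_n$ with $\frac12+\zeta u_n/\|u_n\|_2$, using a small $\zeta>0$ and a much smaller common weight. By the Cauchy–Schwarz inequality,
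$$U_n(x_n)>0\quad\text{and}\quad U_n(x_n)>U_n(x_{n'})\quad\text{for all }n'\ne n.\tag{2}$$
Third, choose disjoint sets $A,B,A_1,\dots,A_N$ of small positive probability. Set $x_n=1$ on $A\cup A_n$, and $x_n=0$ on $B$ and on the other $A_j$. If the sets are small enough, (2) still holds.

It suffices to find a cabinet under which type $n$ gives the receiver at least $R(x_n)$. This is automatic if $R(x_n)<0$, so consider a type with $R(x_n)\ge0$. In both constructions below, $M>0$ is large enough to make every vice president cautious.

*A cabinet of size $N$.* Let $L_j=U_j-\lambda R$, with $\lambda>0$ so small that (2) holds for the $L_j$. Appoint
$$G_j(x)=L_j(x_j)\,\bar x_A-L_j(x)-M\bar x_B,\qquad j=1,\dots,N.\tag{3}$$
Then $x_n\in\Gamma$. The choice $x$ of type $n$ satisfies $U_n(x)\ge U_n(x_n)$ and $L_n(x)\le L_n(x_n)$. Hence $R(x)\ge R(x_n)$.

*A cabinet of size $D+2$.* Let $F_1,\dots,F_D$ be a basis of the span, and let $E_i(x)=F_i(x)-\sum_j\bar x_{A_j}F_i(x_j)$. Appoint vice presidents whose payoffs are
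$$E_1(x),\ \dots,\ E_D(x),\qquad -\sum_iE_i(x),\qquad \bar x_A-\sum_j\bar x_{A_j},$$
each reduced by $M\bar x_B$. Then $x_n\in\Gamma$. For $x\in\Gamma$, adding the first $D+1$ constraints gives $\bar x_B=0$, and then $E_i(x)=0$ for all $i$. So the receiver and all types value $x$ as they value $\sum_j\bar x_{A_j}x_j$, and these weights sum to at most one. By (2), type $n$ puts weight one on $x_n$. ∎

### 4.2 Can More Vice Presidents Improve the Guarantee?

**Proposition 3. (Lower Bound for Atomless Priors)** For all $v,\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For every atomless prior, every receiver and every $k\ge1$, there is a sender with at most $Ck$ types such that
$$V_k\le v+\varepsilon\qquad\text{and}\qquad W\ge\varphi(v)-\varepsilon .$$

*At every payoff level, the guarantee of two vice presidents is the best that any fixed number can offer.*

**Proof**: Let $\eta=\varepsilon/3$. Choose levels $v=t_1<\dots<t_L<1$, and give them probabilities $\pi_l$ with $\sum_{h\ge l}\pi_h=v/t_l$. For a fine enough grid,
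$$\sum_l\pi_lt_l=v+\sum_{l\ge2}(t_l-t_{l-1})\frac v{t_l}\ \ge\ \varphi(v)-\eta.\tag{4}$$
Put $b_l=(1+\eta)t_l$ and $M=2/(v(1-t_L))$.

*The sender.* Let $H=\{r>0\}$ and $d\mu=r\,dP$ on $H$. Then $\mu$ is an atomless probability measure. Choose $A\subseteq\Omega\setminus H$ with $P(A)>0$ and $\int_A|r|\,dP<\eta v$. The types are pairs $n=(l,s)$ with $1\le l\le L$ and $1\le s\le\kappa k$, where the integer $\kappa$ is fixed below. Thus $N=\kappa Lk$. Type $(l,s)$ has probability $\pi_l/(\kappa k)$.

Choose events $S_n\subseteq H$ that are mutually independent under $\mu$, with $\mu(S_{(l,s)})=t_l$. Type $n=(l,s)$ has payoff
$$U_n(x)=b_l\bar x_A-\int|r|x\,dP-M\int_{H\setminus S_n}x\,d\mu .$$
She wants approval on $A$, tolerates it on $S_n$, and strongly objects to it on the rest of $H$.

Let $x_n=\mathbf 1_{A\cup S_n}$. Then $U_n(x_n)=\eta t_l-\int_A|r|\,dP>0$. For $n'\ne n$, independence gives $U_n(x_{n'})\le2-Mv(1-t_L)=0$. Also $R(x_n)\ge t_l-\eta$. By (4), $W\ge\varphi(v)-\varepsilon$.

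*An arbitrary cabinet.* Fix any $k$ vice presidents. On $H$, let $\gamma=(g_1/r,\dots,g_k/r)$, which is $\mu$-integrable. Let $\mathcal Q$ be the family of sets $\{\omega\in H:\lambda_0+\lambda\cdot\gamma(\omega)>0\}$ with $(\lambda_0,\lambda)\in\mathbb R^{k+1}$. Define
$$\delta_n=\sup_{Q\in\mathcal Q}\bigl|\mu(S_n\cap Q)-\mu(S_n)\mu(Q)\bigr| .$$
This measures how well the cabinet's utilities detect $S_n$. We use three lemmas, whose proofs are in Appendix A.

*Lemma 1*: Let $x\in\Gamma$ and $\mu(S_n)\le\mu(S_{n'})$. There is $y\in\Gamma$ with $y=x$ outside $H$, $\int_Hy\,d\mu=\int_Hx\,d\mu$, and
$$\int_{H\setminus S_{n'}}y\,d\mu\le\int_{H\setminus S_n}x\,d\mu+\delta_n+\delta_{n'} .$$

*Lemma 2*: $\displaystyle\frac1N\sum_n\delta_n\le\sqrt{\frac{k\ln(eN/k)}{2N}}$.

*Lemma 3*: Suppose $q_l\in[0,1]$, $e_l\ge0$, $w_1\ge0$, and $w_{l+1}\ge w_l+(b_{l+1}-b_l)q_l-e_l$ for $l<L$. Then
$$\sum_l\pi_l(b_lq_l-w_l)\le(1+\eta)v+\sum_{l<L}e_l .$$

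Fix $s$. Let $x$ be the choice of type $(l,s)$, let $q_l=\bar x_A$, and let $w_l\ge0$ be her payoff. The receiver obtains
$$R(x)\le\int|r|x\,dP\le b_lq_l-w_l .$$
Type $(l+1,s)$ can choose the imitation $y$ of $x$ given by Lemma 1. Hence
$$w_{l+1}\ge w_l+(b_{l+1}-b_l)q_l-M\bigl(\delta_{(l,s)}+\delta_{(l+1,s)}\bigr).$$
By Lemma 3, the receiver's expected payoff given $s$ is at most $(1+\eta)v+2M\sum_l\delta_{(l,s)}$. Averaging over $s$ and applying Lemma 2 gives
$$V_k\le(1+\eta)v+2ML\sqrt{\frac{\ln(e\kappa L)}{2\kappa L}} .$$
The constants $M$ and $L$ depend only on $v$ and $\varepsilon$. Choose $\kappa$ so that the last term is at most $\eta$, and let $C=\kappa L$. ∎

Taking $v=1/e$, or $v$ close to zero, and using $D\le N+1$, we obtain the following from Propositions 2 and 3.

**Corollary 2**: Fix an atomless prior and a receiver.

a. For every $k\ge2$, the supremum of $W-V_k$ over senders is exactly $1/e$, and the infimum of $V_k/W$ over senders with $W>0$ is zero.

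b. Fix $\lambda\in[0,1/e)$. The least $k$ that ensures $W-V_k\le\lambda$ for all senders with at most $N$ types is $\Theta(N)$. For all senders of dimension at most $D$, it is $\Theta(D)$.

Proposition 3 covers the uniform prior and linear receiver of Mahzoon's Corollary 9. Its sender types are not linear in the state, and this is unavoidable. If the receiver and all types are linear, then $D\le2$, and four vice presidents with unrestricted utilities have value $W$.

## 5 Finite-State Games

Now let $\Omega$ have $d$ states, all of positive probability. Outcomes are points of $[0,1]^d$. Every linear form is the payoff of some utility function, so we specify payoffs directly.

### 5.1 A Fixed Number of States

**Proposition 4. (Returns to Appointments)** Let $m=\lfloor(d-1)/2\rfloor$ and let Assumptions 1 and 2 hold. There are positive constants $C_d,C_d'$, depending only on $d$, such that the following hold for $k\ge1$.

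a. If $d=2$, then $V_k=V_1$.

b. If $d\ge3$ is odd, then $V_k\le C_dk^mV_1$. If $d\ge4$ is even, then $V_k\le C_dk^m\ln(k+1)V_1$.

c. For all $d\ge3$ and $K\ge2$, there are a receiver and a sender with $V_1>0$ and $V_k\ge C_d'k^mV_1$ for every $k\le K$.

*One vice president is always enough only when there are two states. From three states on, no fixed number secures a positive share of what larger cabinets can. From five states on, appointments can have increasing returns.*

**Proof**: Each type maximizes $U_n$ and then $R$ over the compact set $\Gamma$. Her choice can therefore be taken to be an extreme point of the convex hull of $\Gamma$. By Corollary 1(c), every nonzero extreme point has a coordinate equal to one.

(a) List first the state in which $r>0$. Since $R(\mathbf 1)<0$, the nonzero extreme points have the form $(1,\beta)$ with $\beta<1$. If there are none, the receiver gets zero. Otherwise let $\beta^*$ be the largest such $\beta$. The single cautious vice president with payoff $\beta^*x_1-x_2$ passes the triangle with vertices $0$, $(1,0)$ and $(1,\beta^*)$.

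Consider a type who chose $(1,\beta)$ under the original cabinet. If she strictly favors approval in the second state, then $\beta=\beta^*$, and this choice is optimal in the triangle. Otherwise $(1,0)$ is optimal in the triangle. In neither case does the receiver lose.

(b) We first show that every outcome $x$ satisfies
$$R(x)\Pr\bigl(U_n(x)\ge0\bigr)\le dV_1.\tag{5}$$
We may assume $t=R(x)>0$. Appoint the cautious vice president $G(y)=R(y)-\frac td\sum_\omega y_\omega$, who passes $x$. A type with $U_n(x)\ge0$ then has a nonzero optimal outcome. After scaling up, it is still optimal and has a coordinate equal to one, so it gives the receiver at least $t/d$. This proves (5).

By (5), any cabinet yields at most $dV_1$ per extreme point. Part (b) follows from the next lemma, proved in Appendix B.

*Lemma 4*: For a cabinet of size $k\ge1$, the convex hull of $\Gamma$ has $O_d(k^m)$ extreme points if $d\ge3$ is odd, and $O_d(k^m\ln(k+1))$ if $d\ge4$ is even.

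(c) Write $x=(x_0,y_1,\dots,y_m,z_1,\dots,z_m)$. If $d$ is even, add one coordinate that appears in none of the payoffs below. Define
$$T_0(x)=x_0,\qquad T_l(x)=x_0-M_lz_l,\qquad R=T_m,\qquad\rho_l=2^{-K^{l-1}} .$$
For $1\le l\le m$ and $0\le j<K$, consider the candidate vice president
$$G_{l,j}=\rho_l^{-j}T_l+\rho_l^{\,j+1-K}y_l-(1+\rho_l)T_{l-1}.$$
Choose $M_1,\dots,M_m>1$ successively, large enough that all candidates are cautious.

The types are vectors $J=(j_1,\dots,j_m)\in\{1,\dots,K-1\}^m$. For each $J$, put
$$\tau_0=1,\qquad\tau_l=\tau_{l-1}\rho_l^{\,j_l},\qquad\sigma_l=\tau_{l-1}\rho_l^{\,K-j_l},$$
$$U_J(x)=(2^m+1)x_0-\frac{R(x)}{\tau_m}-\sum_l2^{m-l}\frac{y_l}{\sigma_l}.$$
The numbers $\tau_m(J)=2^{-\sum_lj_lK^{l-1}}$ are distinct powers of two. Type $J$ has probability $1/(Z\tau_m(J))$, where $Z$ is a normalizing constant.

Let $x^J$ be the outcome with $x_0=1$, $y_l=\sigma_l$ and $z_l=(1-\tau_l)/M_l$, so that $T_l(x^J)=\tau_l$. Every candidate accepts it:
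$$G_{l,j}(x^J)=\tau_{l-1}\bigl(\rho_l^{\,j_l-j}+\rho_l^{\,1-(j_l-j)}-1-\rho_l\bigr)\ge0,$$
with equality for $j\in\{j_l-1,j_l\}$. Moreover,
$$\frac{G_{l,j_l-1}+G_{l,j_l}}{(1+\rho_l)\tau_{l-1}}=\frac{T_l}{\tau_l}+\frac{y_l}{\sigma_l}-\frac{2T_{l-1}}{\tau_{l-1}} .$$
Multiplying by $2^{m-l}$ and summing over $l$ gives
$$U_J=x_0-\sum_l2^{m-l}\,\frac{G_{l,j_l-1}+G_{l,j_l}}{(1+\rho_l)\tau_{l-1}}.\tag{6}$$

Suppose a cabinet of candidates contains the $2m$ who appear in (6). Then $U_J\le1$ on $\Gamma$, with equality at $x^J\in\Gamma$. Type $J$ therefore gives the receiver at least $\tau_m(J)$, and contributes at least $1/Z$ to his expected payoff. For $2m\le k\le K$, appoint all candidates with $j<\lfloor k/m\rfloor$. This shows
$$V_k\ge\frac{(\lfloor k/m\rfloor-1)^m}{Z}\ge\frac{k^m}{(3m)^mZ}.$$

It remains to bound $V_1$. For any outcome $x$, the inequality $U_J(x)\ge0$ implies $\tau_m(J)\ge R(x)/(2^m+1)$. Summing a geometric series,
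$$R(x)\Pr\bigl(U_J(x)\ge0\bigr)\le\frac{2(2^m+1)}{Z}.$$
With one vice president there are $O_d(1)$ extreme points, so $V_1=O_d(1/Z)$. Also $V_1>0$ by (5). This proves (c) for $k\ge2m$, and $V_k\ge V_1$ covers smaller $k$. ∎

### 5.2 Many States

The ratios in Proposition 4(c) are large, but the payoffs are small compared with the value of full information. When $d$ grows, the loss from a small cabinet can be a constant share of that value.

**Proposition 5. (Exponentially Many Vice Presidents)** Let Assumptions 1 and 2 hold.

a. In every game with $d$ states, $W\le\varphi(V_d)$, and in particular $W-V_d\le1/e$.

b. For all $v,\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $d$, some game with $d$ states has
$$V_k\le v+\varepsilon\ \text{ for all }k\le2^{cd},\qquad V_k\ge\varphi(v)-\varepsilon\ \text{ for all }k\ge2^{2cd}.$$

*A cabinet of size $d$ secures the $1/e$ guarantee. The receiver may need an exponentially large cabinet to improve on it by a constant.*

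**Proof**: See Appendix C. ∎

## 6 Conclusion

For a binary decision and one sender with private preferences, small cabinets keep part of their power. One vice president is optimal with two states. Under an atomless prior, two have the best worst-case guarantee of any fixed number. The claim that further appointments bring no benefit, however, fails from three states on. Recovering the remaining value can take a cabinet that is linear in the number of types under an atomless prior, and exponential in the number of states under a finite one.

Our lower bounds already hold when the sender is the only subordinate. We have not shown that the guarantees extend to a chain of several privately informed subordinates. We also do not know whether the logarithm in Proposition 4(b) is needed.

## Appendix A: Games with a Continuum of States

**Proof of Lemma 1**: All integrals are over $H$ with respect to $\mu$. Let $\xi$ and $\xi'$ be the indicators of $H\setminus S_n$ and $H\setminus S_{n'}$. Let $\mathcal F$ be the span of $1,\gamma_1,\dots,\gamma_k$.

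Minimize $\int\xi'y$ over $y:H\to[0,1]$ subject to $\int fy=\int fx$ for all $f\in\mathcal F$. The feasible set is nonempty and weak\* compact, so a minimizer exists. Extended by $x$ outside $H$, it gives every vice president and the receiver the same payoff as $x$. By Corollary 1(a), it lies in $\Gamma$.

The Lagrangian $\int(\xi'y+f(x-y))$ is affine and continuous in each of $y$ and $f$, and the functions $y:H\to[0,1]$ form a weak\* compact convex set. By Sion's minimax theorem, the minimum equals
$$\sup_{f\in\mathcal F}\ \min_{0\le y\le1}\int\bigl(\xi'y+f(x-y)\bigr)=\sup_{f\in\mathcal F}\int\bigl(fx-(f-\xi')^+\bigr).$$
Since $fx\le\xi x+(f-\xi)^+$, this is at most
$$\int\xi x+\sup_{f\in\mathcal F}\int\bigl((f-\xi)^+-(f-\xi')^+\bigr).$$
Because $\xi$ takes values in $\{0,1\}$, we have $(f-\xi)^+=f^+-\xi\int_0^1\mathbf 1_{\{f>t\}}\,dt$, and likewise for $\xi'$. The integral under the last supremum therefore equals
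$$\int_0^1\bigl[\mu(S_n\cap\{f>t\})-\mu(S_{n'}\cap\{f>t\})\bigr]\,dt .$$
Each set $\{f>t\}$ lies in $\mathcal Q$. As $\mu(S_n)\le\mu(S_{n'})$, the integrand is at most $\delta_n+\delta_{n'}$. ∎

**Proof of Lemma 2**: Fix signs $\epsilon_n\in\{-1,1\}$ and sets $Q_n=\{f_n(\gamma)>0\}$, where each $f_n$ is affine on $\mathbb R^k$. Let $\mathcal Z\subseteq\{0,1\}^N$ be the set of patterns $(\mathbf 1\{f_n(w)>0\})_n$ as $w$ ranges over $\mathbb R^k$.

No set of $k+1$ coordinates carries all $2^{k+1}$ patterns. Indeed, some nontrivial combination $\sum a_nf_n$ of those $k+1$ functions is constant. At a point where $f_n>0$ exactly when $a_n>0$, this combination is nonnegative. At a point where $f_n>0$ exactly when $a_n<0$, it is nonpositive. At least one of these inequalities is strict, so the two patterns cannot both occur. The Sauer–Shelah lemma then gives
$$|\mathcal Z|\le\sum_{i\le k}\binom Ni\le(eN/k)^k .$$

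For $z\in\mathcal Z$, let $X_z=\sum_n\epsilon_nz_n(\mathbf 1_{S_n}-\mu(S_n))$. Independence and Hoeffding's lemma give $\int e^{\lambda X_z}d\mu\le e^{\lambda^2N/8}$. By Jensen's inequality,
$$\int\max_{z\in\mathcal Z}X_z\,d\mu\le\inf_{\lambda>0}\Bigl(\frac{\ln|\mathcal Z|}\lambda+\frac{\lambda N}8\Bigr)=\sqrt{\frac{N\ln|\mathcal Z|}2}.$$
At every state, the vector $(\mathbf 1_{Q_n})_n$ belongs to $\mathcal Z$. Hence
$$\sum_n\epsilon_n\bigl[\mu(S_n\cap Q_n)-\mu(S_n)\mu(Q_n)\bigr]\le\int\max_{z\in\mathcal Z}X_z\,d\mu\le\sqrt{\frac{Nk\ln(eN/k)}2}.$$
Take the supremum over the signs and the sets, and divide by $N$. ∎

**Proof of Lemma 3**: Iterating gives $w_l\ge\sum_{h<l}(b_{h+1}-b_h)q_h-\sum_he_h$. Substitute this into $\sum_l\pi_l(b_lq_l-w_l)$. For $l<L$, the coefficient of $q_l$ is
$$\pi_lb_l-(b_{l+1}-b_l)\frac v{t_{l+1}}=\frac{vb_l}{t_l}-\frac{vb_{l+1}}{t_{l+1}}=0 .$$
The coefficient of $q_L$ is $\pi_Lb_L=(1+\eta)v$. ∎

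## Appendix B: Counting Extreme Points

We use the upper bound theorem of McMullen (1970) in the following form: a polyhedron in $\mathbb R^q$ defined by $n$ inequalities has $O_q(n^{\lfloor q/2\rfloor})$ faces. For even $d$ we need a refinement. Its proof combines the up-and-down argument of Seidel (1995) with the sampling method of Clarkson and Shor (1989).

**Lemma 5**: Let $m\ge1$. Consider a polytope in $\mathbb R^{2m+1}$ defined by $n$ inequalities, of which $s\ge2$ are marked. It has $O_m(sn^{m-1})$ vertices at which two marked inequalities with linearly independent normals are tight.

**Proof**: First suppose that exactly $2m+1$ inequalities are tight at every vertex. Fix a linear function that is nonconstant on every edge. At a vertex being counted, the two marked inequalities stay tight along $2m-1$ edges. At least $m$ of these edges go up, or at least $m$ go down. The vertex is thus the lowest or highest point of an $m$-dimensional face. That face is defined by $m+1$ tight inequalities, at least two of them marked. It suffices to count such faces.

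Keep all marked inequalities, and keep each of the others independently with probability $s/n$. The resulting polyhedron has $O_m(s^m)$ faces in expectation. Each face being counted keeps its defining inequalities with probability at least $(s/n)^{m-1}$. When it does, they define a face of the new polyhedron, and distinct faces remain distinct. The count is therefore $O_m(s^m(n/s)^{m-1})=O_m(sn^{m-1})$.

In general, relax the marked inequalities by generic amounts in $(0,\epsilon^2)$ and the others by generic amounts in $(\epsilon,2\epsilon)$. The relaxed polytope falls under the first case. Let $x$ be a vertex being counted. After relaxation, the marked inequalities that were tight at $x$ define a polyhedron whose minimal faces have codimension at least two. A minimal face is the solution set of a subsystem of equalities, so it contains a point $x'$ within $O(\epsilon^2)$ of $x$. For small $\epsilon$, this point satisfies all the other relaxed inequalities.

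Thus $x'$ lies in a face of the relaxed polytope on which two marked inequalities are tight. Over this face, maximize a linear function whose unique maximizer on the original polytope is $x$. A maximizing vertex has value at least that of $x'$, so it tends to $x$ as $\epsilon\to0$. For small $\epsilon$, distinct counted vertices therefore give distinct counted vertices of the relaxed polytope. ∎

**Proof of Lemma 4**: Fix a state $\omega$. It suffices to count extreme points in the hyperplane $x_\omega=1$, which has dimension $d-1$ and contains $\mathbf 1$. For $0\le s\le k+1$, let
$$\Pi_s=\{x\in[0,1]^d:\ x_\omega=1,\ \ G_i(x)\ge0\text{ for all }i,\ \ G_i(x)\ge c_i\text{ for all }i>s\}.$$
By Proposition 1, the part of $\Gamma$ in the hyperplane is the union of $\Pi_0$ and the faces $\Pi_j\cap\{G_j=0\}$ for cautious $j$. Every extreme point is a vertex of one of these polytopes.

Let $d=2m+1$. Then $\Pi_0$ has $O_d(k^m)$ vertices. Each of the at most $k+1$ other polytopes has dimension at most $2m-1$, since $G_j(\mathbf 1)\ne0$. Each therefore has $O_d(k^{m-1})$ vertices, and the total is $O_d(k^m)$.

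Let $d=2m+2$. The polytopes $\Pi_0$ and $\Pi_{k+1}$ have $O_d(k^m)$ vertices. Any other extreme point $x$ is a vertex of some $\Pi_j$, with $j$ cautious and $G_j(x)=0$. As $x$ is not a vertex of $\Pi_{k+1}$, there is a least $l>j$ such that $G_l$ is nonconstant on the hyperplane and $G_l(x)=c_l$. Then $x$ is a vertex of $\Pi_s$ whenever $j\le s<l$. Within the hyperplane, the equations $G_j=0$ and $G_l=c_l$ have independent normals, because both hold at $x$ and only the second holds at $\mathbf 1$.

Pad $\{1,\dots,k+1\}$ to the next power of two and bisect it repeatedly. Let $I$ be the smallest resulting interval that contains $j$ and $l$, and let $s$ be the last index of its left half. Then $j\le s<l$. In $\Pi_s$, mark the at most $2|I|$ inequalities that belong to players in $I$. By Lemma 5, only $O_d(|I|k^{m-1})$ extreme points are assigned to $I$. The lengths of all the intervals sum to $O(k\ln(k+1))$, which gives the bound. ∎

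## Appendix C: Proof of Proposition 5

(a) Fix $t\in(0,1)$. For each state $\omega$, appoint the cautious vice president with payoff $R(x)-tx_\omega$. As in Proposition 2, a type with $\theta_n>t$ has an outcome with $U_n>0$ and $R>t$, and this outcome lies in $\Gamma$. Her choice therefore has a coordinate equal to one, and gives the receiver at least $t$. Thus (1) holds with $V_d$ in place of $V_2$.

(b) Take $\eta,t_l,\pi_l,b_l$ from the proof of Proposition 3. The states are $A$, $B$, and a set $H$ of size $h=d-2$. Let
$$R(x)=\frac1h\sum_{\omega\in H}x_\omega-2x_B .$$

There are constants $\beta,c\in(0,1)$ such that, for large $d$, the set $H$ has $N=\lfloor2^{2cd}\rfloor$ subsets $S_1,\dots,S_N$ of size $\lceil t_Lh\rceil$ with $|S_i\setminus S_j|\ge\beta h$ for $i\ne j$. To see this, choose them greedily. There are at least $2^{c'h}$ candidates for some $c'>0$. Each choice excludes at most $\bigl(\sum_{i\le\beta h}\binom hi\bigr)^2$ of them, which is at most $2^{c'h/2}$ for small $\beta$.

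For $i\le N$ and $l\le L$, define the potential type
$$U_{i,l}(x)=b_lx_A-\frac1h\sum_{\omega\in H}x_\omega-\frac2{\beta vh}\sum_{\omega\in H\setminus S_i}x_\omega .$$
Draw $l_1,\dots,l_N$ independently from $\pi$. The sender has the $N$ equally likely types $(i,l_i)$. We show that the resulting game has both properties with probability tending to one as $d\to\infty$.

*Large cabinets.* Let $x^i$ equal one at $A$, equal $t_{l_i}h/|S_i|\in[v,1]$ on $S_i$, and vanish elsewhere. Then
$$R(x^i)=t_{l_i},\qquad U_{i,l_i}(x^i)=\eta t_{l_i}>0,\qquad U_{i,l_i}(x^j)\le0\ \text{ for }j\ne i .$$
So (2) holds, and every $x^i$ is one at $A$ and zero at $B$. The cabinet (3) therefore gives $V_N\ge\frac1N\sum_it_{l_i}$. By (4) and the law of large numbers, this is at least $\varphi(v)-\varepsilon$ with probability tending to one.

*Small cabinets.* Let $k=\lfloor2^{cd}\rfloor$. For each cabinet of size $k$, form the table whose entry $a_{i,l}\in[0,1]$ is the receiver's payoff against the potential type $(i,l)$, rounded down to a multiple of $\eta$. Type $(i,l+1)$ can copy the choice of type $(i,l)$. As in Proposition 3, Lemma 3 applies, now with $e_l=0$, and gives $\sum_l\pi_la_{i,l}\le v+\eta$ for every $i$. For a fixed table, Hoeffding's inequality yields
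$$\Pr\Bigl(\frac1N\sum_ia_{i,l_i}>v+2\eta\Bigr)\le e^{-2\eta^2N}.\tag{7}$$

We now count the tables. A cabinet is described by $kd$ real coefficients. By the proof of Lemma 4, every extreme point is the unique solution of a system of $d$ equations from the list
$$x_\omega=0,\qquad x_\omega=1,\qquad G_j(x)=0,\qquad G_j(x)=c_j .$$
There are $2^{O(d^2)}$ such systems. By Cramer's rule, the solution of a nonsingular system is a vector of ratios of polynomials of degree at most $d$ in the coefficients, with a common denominator. The table is determined by the following data:

- which systems are nonsingular, and which of their solutions lie in $\Gamma$;
- how the receiver and each potential type rank each pair of solutions;
- how $R$ at each solution compares with each multiple of $\eta$ in $[0,1]$.

By Proposition 1, these data are determined by the signs of $2^{O(d^2)}$ polynomials of degree $O(d)$ in the coefficients.

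A family of $s$ polynomials of degree at most $\Delta$ in $q$ real variables has at most $(C_0\Delta s)^q$ sign vectors in $\{-,0,+\}^s$, where $C_0$ is an absolute constant (Warren 1968; Pollack and Roy 1993). So there are at most $e^{O(kd^3)}$ tables, and this collection does not depend on the draws. Since $kd^3=o(N)$, a union bound shows that, with probability tending to one, the event in (7) occurs for no table. Undoing the rounding gives $V_k\le v+3\eta=v+\varepsilon$. Monotonicity of $V_k$ completes the proof. ∎
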